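\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\be}{\bm{\epsilon}}

\title{How Much of the Realized Noise Must Be Reproduced?\\
A Sharp Signal Threshold for the High-dimensional Logistic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

\begin{abstract}
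The repro samples method for sparse logistic regression rests on an oracle fact: if the realized noise were known, the support could be identified from signals of order $1/n$ instead of $1/\sqrt n$. Artificial noise vectors are then drawn in the hope that one of them is close to the realized one. We ask how much of the oracle's advantage is kept by the best of $d$ draws, when someone who knows the noise points it out. For the standard Gaussian design we show that the signal threshold for support recovery solves one explicit equation. The threshold is exact, including its constant, for every $d$ when the sparsity is $s=p^{o(1)}$. It is also exact for $s\le p^{1-c}$ once $d$ passes the first of two critical values. With $N=n/(s\log p)$, the threshold begins to fall when $\log d\asymp\sqrt{ns\log p}\,\log N$, and it reaches the oracle value if and only if $\log d\ge(1-o(1))\,n\log N$. The oracle value is an explicit constant times $\sqrt{s-1}\log(p/s)/n$, which removes a term $s\log(n/s)/n$ from the known sufficient condition. When $s\gg\log^2p$, minimizing the 0-1 loss cannot attain it.
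\end{abstract}

\section{Introduction}

A logistic response can be written as $y=\1\{X^\top\bb_0+\epsilon>0\}$ with a latent logistic noise $\epsilon$. The repro samples method of \citet{hou2024} uses this representation for inference on the support $\tau_0$ of an $s$-sparse vector $\bb_0\in\R^p$ from $n$ observations. Its reasoning has two stages. First, if the realized noise vector were known, minimizing the 0-1 loss would identify $\tau_0$. The sufficient condition given in their Remark 2 is
\begin{equation}\label{eq_old}
\min_{j\in\tau_0}|\beta_{0,j}|\gtrsim\frac{\sqrt s\log p}{n}+\frac{s\log(n/s)}{n},
\end{equation}
which can be far below the usual $\sqrt{\log p/n}$. Second, since the noise is not known, one generates $d$ artificial noise vectors and counts on one of them to stand in for it.

This reasoning raises a question that does not seem to have been studied. \emph{Suppose that someone who knows the realized noise points to the most useful of the $d$ draws. How weak can the signal then be?} At $d=1$ this is ordinary variable selection, and at $d=\infty$ it is the oracle problem. In between, the answer measures what closeness to the realized noise is worth, for every notion of closeness at once.

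We answer the question for the standard Gaussian design. The results are as follows.
\begin{itemize}
\item[(1)] We find the signal threshold as a function of $d$, with its exact constant (Theorems \ref{thm_lower} and \ref{thm_upper}). The one exception is that for polynomially large $s$ and small $d$ we obtain it only up to a constant factor. The lower bound covers any side information that carries at most $\log d$ nats about the noise.
\item[(2)] We locate two critical values of $d$ (Corollary \ref{cor_regimes}). Below the first, the best draw is worthless to first order. Above the second, it is as good as the noise itself. Between them the threshold decays like $1/\log d$, up to an explicit logarithm.
\item[(3)] In the oracle problem, we show that the first term of \eqref{eq_old} is necessary, we find its constant, and we remove the second term.
\item[(4)] We show that 0-1 loss minimization does need signals of order $s/n$ (Theorem \ref{thm_erm}). It is therefore suboptimal in the oracle problem when $s\gg\log^2p$.
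\end{itemize}

\subsection{Related works}

The repro samples framework is due to \citet{xie2022}, and \citet{wang2022} developed it for sparse linear regression. \citet{hou2024} treated the logistic model, and \citet{hou2025} extended the theory to misspecified models. The last two papers allow much more general designs than we do. Their oracle conditions are sufficient conditions with unspecified constants, and both require a separation of order at least $s/n$. Neither gives a lower bound on the signal.

\citet{scarlett2017} studied support recovery in general observation models by thresholding information densities over subsets of a candidate support. For the one-bit model they obtained exact constants for exact recovery when the sparsity is bounded, the signal-to-noise ratio is low and the coefficients have a known discrete law. We borrow their subset thresholding. \citet{mazumdar2025} found the sample complexity for binary coefficient vectors in the logistic and one-bit models. In the linear model, \citet{ndaoud2020} threshold a debiased pilot estimate, and our selector for small $d$ follows their scheme.

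With known noise our model is dithered one-bit compressed sensing. The optimal $\ell_2$ error in one-bit sensing is $s/n$ up to logarithms \citep{jacques2013,matsumoto2024,chen2024}, so support recovery through an $\ell_2$ bound needs signals of at least that order. Our oracle threshold is smaller when $s\gg\log^2p$. The last step of our selector is a version of one step of binary iterative hard thresholding \citep{jacques2013}, analyzed in the $\ell_\infty$ norm.

In information theory, a party that describes the channel noise to the receiver at a limited rate is called a helper. The setting goes back to \citet{ahlswede1983}, and \citet{tandon2008} gave a single-letter upper bound for it. On the additive Gaussian channel each nat of help adds one nat of capacity \citep{kim2008,bross2020}. \citet{bross2020} achieve this by describing a few noise values very accurately, and our pointer uses the same idea. A binary response behaves differently: we show that a nat of help is worth a vanishing fraction of a nat, and we compute that fraction. Helpers for parameter estimation were studied by \citet{khina2023} on the Gaussian channel, and by \citet{wetterwald2026} for a helper who sees the parameter.

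\subsection{Organization}

Section \ref{sec_prelim} sets up the problem. Section \ref{sec_method} states the threshold, the lower bound and a procedure that attains it. Section \ref{sec_disc} discusses the scope of the results. All proofs are in Appendix \ref{sec_proof}.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $[p]=\{1,\dots,p\}$. The standard logistic law is $P$, with distribution function $F$ and density $f=F(1-F)$. The standard normal distribution function is $\Phi$, and $Z$ is a standard normal variable. Logarithms are natural. Entropy, binary entropy and mutual information are denoted by $H$, $h$ and $I$. The positive constants $c,C$ may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants, and $a_n\sim b_n$ means $a_n/b_n\to1$. ``With high probability'' means with probability tending to one, uniformly in $\bb_0$.

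\subsection{Model Set-up}

We observe $\bm X=(X_1,\dots,X_n)^\top$ and $\bm y=(y_1,\dots,y_n)^\top$, where
\[
y_i=\1\{X_i^\top\bb_0+\epsilon_i>0\},\qquad X_i\sim N(0,I_p),\qquad \epsilon_i\sim P,
\]
and all the $X_i$ and $\epsilon_i$ are independent. The vector $\be=(\epsilon_1,\dots,\epsilon_n)^\top$ is the realized noise, and $\tau_0=\supp(\bb_0)$. For fixed $0<r\le R$, the parameter space is
\[
\Theta(b)=\big\{\bb\in\R^p:\ \|\bb\|_0\le s,\ \ r\le\|\bb\|\le R,\ \ |\beta_j|\ge b\text{ for all }j\in\supp(\bb)\big\}.
\]
Thus the linear predictor is of constant order, while single coefficients may be as weak as $b$.

\begin{Assumption}\label{ass}
$n,p\to\infty$, $s\log p=o(n)$, and $2\le s\le p^{1-c_0}$ for a constant $c_0\in(0,1)$.
\end{Assumption}

From now on we put
\[
k=s-1,\qquad \Lambda=\log(p/s),\qquad N=\frac{n}{k\Lambda}.
\]
Under Assumption \ref{ass}, $\Lambda\asymp\log p$ and $N\to\infty$.

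\subsection{Repro Samples with a Pointer}

Let $\be^{*(1)},\dots,\be^{*(d)}$ be independent copies of $\be$, independent of $(\bm X,\be)$. A \emph{pointer} is any measurable rule
\[
J=J(\be,\be^{*(1)},\dots,\be^{*(d)})\in[d].
\]
For example, it may return the draw nearest to $\be$ in any metric. A \emph{selector} $\hat\tau$ is any function of $\bm X$, $\bm y$, the $d$ draws and $J$. We study
\[
\mathcal R(b,d)=\inf_{J,\hat\tau}\ \sup_{\bb_0\in\Theta(b)}\Prob(\hat\tau\ne\tau_0).
\]
We write $d=\infty$ for the oracle setting, in which the selector receives $\be$ itself and an unlimited supply of draws.

\section{Method and Theory}\label{sec_method}

\subsection{The signal threshold}

Let $q$ be the $N(0,R^2)$ density, and define
\[
\lambda(t)=\E f(tZ),\qquad \lambda_R=\lambda(R)=\int qf,\qquad \kappa=\int_{\R}h(\Phi(x))\,dx\approx1.81 .
\]
For $\alpha\in[0,1]$, let $a(\alpha)\in[0,\infty]$ satisfy $\Prob(|\epsilon_1|\le a(\alpha))=\alpha$, and put
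\[
Q(\alpha)=\int_{-a(\alpha)}^{a(\alpha)}q(u)f(u)\,du .
\]
For $\alpha>1$ put $Q(\alpha)=\lambda_R$. Since $Q'(\alpha)=q(a(\alpha))$ on $(0,1)$, the function $Q$ is concave and
\begin{equation}\label{eq_Q}
\lambda_R\,\alpha\le Q(\alpha)\le q(0)\,\alpha,\qquad 0\le\alpha\le1 .
\end{equation}
The central quantity is
\begin{equation}\label{eq_Psi}
\Psi(\delta)=\frac{\lambda_R}{2}\,\delta^2+\kappa\,\delta\,Q\!\left(\frac{\log d}{n\log(1/\delta)}\right),\qquad0<\delta<1 .
\end{equation}
The ratio $\Psi(\delta)/\delta$ is increasing. For large $n$ we can therefore define $b_*=b_*(d)$ as the unique solution of
\begin{equation}\label{eq_threshold}
n\,\Psi\big(b_*\sqrt{s-1}\big)=(s-1)\log(p/s).
\end{equation}

Equation \eqref{eq_threshold} can be read as follows. The right side is the information needed to locate $s-1$ weak coefficients. If their joint norm is $\delta$, an ordinary observation supplies $\lambda_R\delta^2/2$ nats. An observation whose noise is known to equal $u$, up to an error $o(\delta)$, supplies $\kappa\delta q(u)$ nats. Matching one noise value so accurately uses up $\log(1/\delta)$ of the budget $\log d$. The budget is best spent on the smallest $|\epsilon_i|$, which gives the function $Q$.

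\begin{Corollary}\label{cor_regimes}
Under Assumption \ref{ass}, the solution of \eqref{eq_threshold} has the following behavior.
\begin{itemize}
\item[(1)] $\displaystyle b_*\sim\sqrt{\frac{2\Lambda}{\lambda_Rn}}$ if and only if $\log d=o(\sqrt{ns\Lambda}\,\log N)$.
\item[(2)] If $\sqrt{ns\Lambda}\,\log N\ll\log d\ll n\log N$, then
$\displaystyle b_*\sim\frac{\sqrt{2\pi}R}{\kappa}\cdot\frac{\sqrt{s-1}\,\Lambda}{\log d}\,\log\frac{\log d}{s\Lambda}$.
\item[(3)] $\displaystyle b_*\sim\frac{\sqrt{s-1}\,\Lambda}{\kappa\lambda_Rn}$ if and only if $\log d\ge(1-o(1))\,n\log N$. This includes $d=\infty$.
\end{itemize}
\end{Corollary}

The next two subsections show that $b_*$ is the threshold for support recovery.

\subsection{Impossibility below the threshold}

The reading of \eqref{eq_Psi} given above considers only pointers that match single coordinates. A pointer could instead match all coordinates roughly, or match sums or hashes of them. The next theorem shows that no such strategy does better.

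Call a random element $M$ a \emph{description of size $\log d$} if $(M,\be)$ is independent of $\bm X$, its law does not depend on $\bb_0$, and $I(M;\be)\le\log d$. For any pointer, $M=(J,\be^{*(1)},\dots,\be^{*(d)})$ is such a description, because the draws are independent of $\be$ and $J$ takes $d$ values.

\begin{Theorem}\label{thm_lower}
Let Assumption \ref{ass} hold, let $1\le d\le\infty$, and let $b\le(1-\eta)b_*$ for a fixed $\eta\in(0,1)$. For every description $M$ of size $\log d$ and every $\hat\tau=\hat\tau(\bm X,\bm y,M)$,
\[
\sup_{\bb_0\in\Theta(b)}\Prob(\hat\tau\ne\tau_0)\ge\eta-o(1).
\]
In particular $\mathcal R(b,d)\ge\eta-o(1)$. The same bound holds for $\sup_{\bb_0\in\Theta(b)}\Prob(\tau_0\notin\mathcal C)$ when $\mathcal C=\mathcal C(\bm X,\bm y,M)$ is a set of at most $e^{o(s\Lambda)}$ models.
\end{Theorem}

\begin{Remark}\label{rem_nbhd}
Let $\mathcal B(\be)\subset\R^n$ be any neighborhood of the realized noise that a draw hits with probability at least $1/d$. A draw conditioned to lie in $\mathcal B(\be)$ is a description of size $\log d$, so Theorem \ref{thm_lower} applies to it. For instance, neighborhoods of probability $e^{-O(n)}$ miss the oracle threshold by a factor of order at least $\log N$. This does not conflict with Theorem 1 of \citet{hou2024}. Their proof uses the event that each $\epsilon^*_i$ lies between $\epsilon_i$ and $-X_i^\top\bb_0$, which depends on the unknown parameter as well as on the noise.
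\end{Remark}

\subsection{Recovery above the threshold}\label{sec_procedure}

When the second term of \eqref{eq_Psi} is negligible, the draws can be ignored (Lemma \ref{lem_plain}). We now describe the procedure for the other case. Its tuning parameters $a,n_1,m,m',\zeta,\theta,w_0,C_1,C_2$ are fixed in Appendix \ref{sec_proof_upper}. Let $b=(1+\eta)b_*$ and $\delta=b\sqrt k$.

\emph{The pointer.} Cut $[-a,a]$ into $\lceil\delta^{-1}\log(1/\delta)\rceil$ intervals of equal logistic probability, and treat $\R\setminus[-a,a]$ as one more cell. Let $J$ be the first draw that falls in the same cell as $\be$ in each of the first $n_1$ coordinates, with $J=1$ if there is none. Write $\be^*=\be^{*(J)}$. Call observation $i$ \emph{guided} if $i\le n_1$ and $|\epsilon_i^*|\le a$, and \emph{plain} if $i>n_1$. A guided observation has the repro response
\[
y_i^*(\bb)=\1\{X_i^\top\bb+\epsilon_i^*>0\}.
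\]
Let $f_a$ be the logistic density conditioned on $[-a,a]$, and put $\psi(t)=\E f_a(tZ)$. Both $\psi$ and $\lambda$ are nonincreasing on $[0,\infty)$.

\emph{The score.} For a vector $\bb$ and a nonempty set $S\subset\supp(\bb)$, write
\[
X_i^\top\bb=T_i+\Delta Z_i,\qquad \Delta=\|\bb_S\|,\qquad Z_i=X_{i,S}^\top\bb_S/\Delta .
\]
For a guided observation, let $w_i(v)=1$ if $y_i=\1\{v+\epsilon_i^*>0\}$, and let $w_i(v)=w_0\in(0,1)$ otherwise. Define
\[
W_i=\begin{cases}
\Delta Z_i\{y_i-F(T_i)\}-\frac12\Delta^2\{y_i-F(T_i)\}^2,& i\text{ plain},\\[2mm]
\log w_i(T_i+\Delta Z_i)-\log\int w_i(T_i+\Delta z)\,d\Phi(z),& i\text{ guided}.
\end{cases}
\]
Let $W(\bb,S)$ be the sum of $W_i$ over the plain observations and the first $m$ guided ones. It measures the evidence that the covariates in $S$ affect the response.

\emph{The selector.} For each support, take a maximal $\zeta\delta$-separated subset of the vectors in $\Theta(b)$ with that support. Let $\mathcal N$ be the union of these sets. The selector is Algorithm \ref{alg}. Its output is arbitrary if a step cannot be carried out.

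\begin{algorithm}[ht]
\caption{Support recovery from the indicated repro sample}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} the data $(\bm X,\bm y)$ and the indicated draw $\be^*$.
\State Let $\hat\bb$ be the first $\bb\in\mathcal N$, in a fixed order, that passes two tests:
\Statex\quad (T1) $y_i\ne y_i^*(\bb)$ for at most $C_1\zeta m\delta$ of the first $m$ guided observations;
\Statex\quad (T2) $W(\bb,S)\ge(1+\eta/4)|S|\Lambda$ for all $S\subset\supp(\bb)$ with $|S|\ge\theta s$ and $\|\bb_S\|\le C_2\delta$.
\State In the regime of bounded $s$, return $\supp(\hat\bb)$.
\State In the regime $s\to\infty$, use the next $m'$ guided observations to compute
\[
\hat{\bm v}=\psi(\|\hat\bb\|)\hat\bb+\frac1{m'}\sum_iX_i\{y_i-y_i^*(\hat\bb)\},
\]
and return $\{j:|\hat v_j|>\psi(R)b/2\}$.
\end{algorithmic}
\end{algorithm}

In the last step the repro responses serve as a control variate. Their contribution has a known mean, and they cancel the observed responses in all but a fraction $O(\theta\delta)$ of the terms.

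\begin{Theorem}\label{thm_upper}
Let Assumption \ref{ass} hold and let $1\le d\le\infty$. Suppose that
\[
\log s=o(\log p)\qquad\text{or}\qquad\log d\gtrsim\sqrt{ns\Lambda}\,\log N .
\]
If $b\ge(1+\eta)b_*$ for a fixed $\eta>0$, then $\mathcal R(b,d)\to0$. Under Assumption \ref{ass} alone, $\mathcal R(b,d)\to0$ whenever $b\ge3b_*/\sqrt{c_0}$.
\end{Theorem}

\subsection{The oracle setting and the 0-1 loss}

Take $d=\infty$ in Theorems \ref{thm_lower} and \ref{thm_upper}. They show that, throughout Assumption \ref{ass}, the sharp threshold with known noise is
\begin{equation}\label{eq_oracle}
b_*(\infty)\sim\frac{\sqrt{s-1}\,\log(p/s)}{\kappa\,\lambda_R\,n}.
\end{equation}
The oracle rule of \citet{hou2024} minimizes
\[
L_n(\tau)=\min_{\bb_\tau,\ \sigma\ge0}\ \frac1n\sum_{i=1}^n\1\big\{y_i\ne\1\{X_{i,\tau}^\top\bb_\tau+\sigma\epsilon_i>0\}\big\}
\]
over $|\tau|\le s$. For this rule a term of order $s/n$ is unavoidable.

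\begin{Theorem}\label{thm_erm}
Suppose that $\|\bb_0\|_0=s\to\infty$ and that $|\beta_{0,j}|=o(s/n)$ for some $j\in\tau_0$. Then $L_n(\tau_0\setminus\{j\})=0$ with probability tending to one. On this event, each of the $p-s$ wrong models $(\tau_0\setminus\{j\})\cup\{l\}$, $l\notin\tau_0$, minimizes $L_n$.
\end{Theorem}

Hence the 0-1 loss needs signals larger than \eqref{eq_oracle} by a factor of order at least $\sqrt s/\log p$. In the range between the two, wrong models reproduce every response exactly, yet Algorithm \ref{alg} still finds $\tau_0$.

\section{Conclusions and Discussions}\label{sec_disc}

Equation \eqref{eq_threshold} gives the exchange rate between knowledge of the realized noise and signal strength in a sparse logistic model. To first order, nothing is better than knowing some of the smallest noise values almost exactly. The order of the signal condition improves only after more than about $\sqrt{ns\log p}$ of them are known.

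The results have several limits. Theorem \ref{thm_lower} bounds the error away from zero below the threshold, but it shows that the error tends to one only when $b=o(b_*)$. It does not bound the number of draws needed for a large candidate set merely to contain $\tau_0$. When $s$ is a power of $p$ and $d$ is in regime (1) of Corollary \ref{cor_regimes}, the threshold is determined only up to a constant. Algorithm \ref{alg} uses exhaustive search and knows the parameters of $\Theta(b)$. Finally, we have not treated correlated designs, or pointers that may also look at the design.

\appendix

\section{Proofs}\label{sec_proof}

\subsection{Proof of Corollary \ref{cor_regimes}}

Put $\delta_*=b_*\sqrt k$ and $\alpha_*=1\wedge\frac{\log d}{n\log(1/\delta_*)}$, so that
\begin{equation}\label{eq_star}
\tfrac12\lambda_R\delta_*^2+\kappa\delta_*Q(\alpha_*)=1/N .
\end{equation}
It follows that $N^{-1}\lesssim\delta_*\lesssim N^{-1/2}$. Hence $\delta_*\to0$ and $\log(1/\delta_*)\asymp\log N$.

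\begin{proof}[Proof of Corollary \ref{cor_regimes}]
The formula in (1) holds exactly when the second term of \eqref{eq_star} is $o(1/N)$. In that case $\delta_*\asymp N^{-1/2}$, so $\alpha_*=o(N^{-1/2})$ by \eqref{eq_Q}. Conversely, $\alpha_*=o(N^{-1/2})$ makes the second term $o(1/N)$. Since $nN^{-1/2}\asymp\sqrt{ns\Lambda}$, this proves (1).

In (2) we have $N^{-1/2}\ll\alpha_*\ll1$. The first term of \eqref{eq_star} is then negligible, and $Q(\alpha_*)\sim q(0)\alpha_*$. So $\delta_*^{-1}\log(1/\delta_*)\sim x$, where $x=\kappa q(0)\log d/(k\Lambda)\to\infty$. This gives $\delta_*\sim x^{-1}\log x$, which is (2).

The formula in (3) holds exactly when $\alpha_*\to1$. In that case $\log(1/\delta_*)\sim\log N$, which gives the condition on $d$. Conversely, the condition on $d$ and the bound $\delta_*\gtrsim1/N$ give $\alpha_*\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_lower}}

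In this subsection $T\sim N(0,R^2-\delta^2)$ and $Z$ are independent, and $V=T+\delta Z\sim N(0,R^2)$. We attach a gain and a cost to each probability measure $\mu$ on $\R$. The gain is
\[
G(\mu)=I(Z;Y\mid T),\qquad Y=\1\{\xi<V\},\quad\xi\sim\mu\text{ independent of }(T,Z).
\]
Extend it to finite measures by $G(t\mu)=tG(\mu)$. Mutual information is convex in the channel, so $G$ is subadditive and is at most the integral of its values at point masses. At the point mass at $u$ its value is
\[
\E\, h\big(\Phi((T-u)/\delta)\big)=\delta\int h(\Phi(x))\,q_T(u+\delta x)\,dx,
\]
where $q_T$ is the density of $T$. Since $|q_T(u+\delta x)-q(u)|\le C\delta(1+|x|)$ for small $\delta$, every finite measure $\nu$ satisfies
\begin{equation}\label{eq_point}
G(\nu)\le\kappa\delta\int q\,d\nu+C\delta^2\nu(\R).
\end{equation}
The cost is
\[
D(\mu)=\E\sum_{A}\mu(A)\,\mathrm{KL}\big(\mu(\cdot\mid A)\,\big\|\,P(\cdot\mid A)\big),
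\]
where $A$ runs over the two half-lines $(-\infty,V)$ and $[V,\infty)$. If $D(\mu)<\infty$, then $\mu$ has a density $g$ with respect to $P$. In that case we put
\[
\rho^2(\mu)=\int(\sqrt g-1)^2\,dP\le2 .
\]

\begin{Lemma}\label{lem_cost}
There is $c>0$, depending only on $R$, such that for all $\mu=gP$ and all $L\ge1$,
\[
D(\mu)\ge c\,\rho^2(\mu),\qquad D(\mu)\ge(\log L-R-2)\,\mu(g>L).
\]
\end{Lemma}

\begin{proof}
With $g_A=\mu(A)/P(A)$ we have
\[
D(\mu)=\E\sum_A\int_A\Big\{g\log\frac g{g_A}-g+g_A\Big\}\,dP .
\]
The integrand is at least $(\sqrt g-\sqrt{g_A})^2$. Let $e_v=\{\1_{(-\infty,v)}-F(v)\}/\sqrt{f(v)}$, which is a centered unit vector in $L^2(P)$. Then
\[
D(\mu)\ge\E\sum_AP(A)\Var_P(\sqrt g\mid A)=\Var_P(\sqrt g)-\E\langle\sqrt g,e_V\rangle^2 .
\]
The squared Hilbert--Schmidt norm of the operator $\E(e_V\otimes e_V)$ is $\E\langle e_V,e_{V'}\rangle^2$, where $V'$ is an independent copy of $V$. This number is less than one and depends only on $R$. Hence $D(\mu)\ge c\Var_P(\sqrt g)$. With $x=\int\sqrt g\,dP\in[0,1]$ we have $\rho^2=2(1-x)\le2(1-x^2)=2\Var_P(\sqrt g)$. This proves the first bound.

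For the second, note that $g_A\le1/P(A)\le2e^{|V|}$. So the integrand is at least $g(\log L-|V|-2)$ on $\{g>L\}$, and it is nonnegative elsewhere. Finally, $\E|V|\le R$.
\end{proof}

The next lemma shows that knowledge of the noise on a scale polynomially coarser than $\delta$ has a negligible gain per unit of cost.

\begin{Lemma}\label{lem_smooth}
Fix $\gamma\in(0,1/4)$ and let $L=\delta^{\gamma-1}$. If $\delta$ is small enough in terms of $R$ and $\gamma$, then for every $\mu=gP$ the measure $\nu_1=(g\wedge L)P$ satisfies
\[
G(\nu_1)\le(1+2\gamma)\frac{\lambda_R}2\delta^2+\delta^{1+\gamma/3}\rho^2(\mu).
\]
\end{Lemma}

\begin{proof}
Put $g_1=g\wedge L$, $w=\nu_1(\R)\le1$ and $F_1(v)=\nu_1((-\infty,v))$, and let
\[
\kl(x,z)=x\log\frac xz+(w-x)\log\frac{w-x}{w-z}.
\]
Let $K=\log^{3/4}(1/\delta)$ and $\mathcal E=\{|T|\le K,|Z|\le K\}$. Then $\Prob(\mathcal E^c)=O(\delta^4)$ and $e^K=\delta^{-o(1)}$. By the chain rule,
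\[
I(Z;Y\mid T)\le H(\1_{\mathcal E})+\Prob(\mathcal E^c)\log2+\Prob(\mathcal E)\,I(Z;Y\mid T,\mathcal E).
\]
Mutual information is at most the mean divergence from any reference law for the output. So for every function $z(\cdot)$ with values in $[0,w]$,
\begin{equation}\label{eq_var}
G(\nu_1)\le\E\big[\1_{\mathcal E}\,\kl\big(F_1(V),z(T)\big)\big]+\delta^3 .
\end{equation}

\emph{Case $\rho>\delta^{\gamma/4}$.} Put $F_\pm(t)=F_1(t\pm\delta K)$, $z=(F_++F_-)/2$, $\Gamma=F_+-F_-$ and $u=LK\delta$. On $\mathcal E$, the $\chi^2$ bound on the divergence gives
\[
\kl\big(F_1(V),z(T)\big)\le\frac14\Big(\frac{\Gamma^2}z+\frac{\Gamma^2}{w-z}\Big)(T),
\]
where $0/0=0$. Since $z\ge F_+/2$ and $\Gamma\le u\wedge F_+$,
\[
\frac{\Gamma^2}z\le\frac{2\Gamma^2}{F_+}\le\frac{4u\Gamma}{F_++u}\le4u\log\frac{F_++u}{F_-+u}.
\]
The integral of the last logarithm over $t\in\R$ equals $2\delta K\log(1+w/u)$. The term $\Gamma^2/(w-z)$ is bounded in the same way, with $w-F_1$ in place of $F_1$. As $T$ has a bounded density, \eqref{eq_var} gives
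\[
G(\nu_1)\le CLK^2\delta^2\log(1/\delta)\le\delta^{1+5\gamma/6}\le\delta^{1+\gamma/3}\rho^2 .
\]

\emph{Case $\rho\le\delta^{\gamma/4}$.} Here $\int|g_1-1|\,dP\le\int|g-1|\,dP\le2\rho=o(e^{-K})$. Therefore, on $\mathcal E$ and uniformly for $v$ between $T$ and $V$,
\[
F_1(v)\sim F(T),\qquad w-F_1(v)\sim1-F(T),\qquad f(v)\sim f(T).
\]
Take $z=F_1$. The second derivative of $\kl$ in $x$ is $1/x+1/(w-x)$, and $1/F+1/(1-F)=1/f$. Taylor's formula therefore gives, on $\mathcal E$,
\[
\kl\big(F_1(V),F_1(T)\big)\le(1+o(1))\frac{\{F_1(V)-F_1(T)\}^2}{2f(T)} .
\]
Write $g_1=1+(g_1-1)$ and apply the Cauchy--Schwarz inequality to the second part:
\[
\{F_1(V)-F_1(T)\}^2\le(1+\gamma)\{F(V)-F(T)\}^2+(1+\gamma^{-1})\,|F(V)-F(T)|\int_{T-\delta K}^{T+\delta K}(g_1-1)^2\,dP .
\]
On $\mathcal E$ we have $|F(V)-F(T)|=(1+o(1))\delta|Z|f(T)$. Also $(g_1-1)^2\le4L(\sqrt g-1)^2$ and $\E f(T)\to\lambda_R$. Taking expectations in \eqref{eq_var},
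\[
G(\nu_1)\le(1+\gamma+o(1))\frac{\lambda_R}2\delta^2+C\gamma^{-1}KL\delta^2\rho^2 .
\]
Since $L\delta^2=\delta^{1+\gamma}$, the lemma follows.
\end{proof}

\begin{Lemma}\label{lem_info}
Let $(T_i,Z_i)$, $i\in[n]$, be independent copies of $(T,Z)$, independent of $(M,\be)$. Let $y_i=\1\{T_i+\delta Z_i+\epsilon_i>0\}$. If $I(M;\be)\le\log d$, then
\[
I(\bm Z;\bm y\mid\bm T,M)\le(1+o(1))\,n\Psi(\delta)
\]
as $\delta\to0$, uniformly in $n$, $d$ and $M$.
\end{Lemma}

\begin{proof}
If $d=\infty$, the left side is at most $I(\bm Z;\bm y,M,\be\mid\bm T)=H(\bm y\mid\bm T,\be)$. By the computation leading to \eqref{eq_point}, this is at most $n(\kappa\lambda_R\delta+C\delta^2)$, as required. So let $d<\infty$.

We first reduce to one coordinate, as in the usual converse arguments for helpers. Put $U_i=(M,\bm T_{-i},\bm Z_{-i},\bm y_{-i})$, and let $\mu_i$ be the conditional law of $-\epsilon_i$ given $U_i$. The pair $(U_i,\epsilon_i)$ is independent of $(T_i,Z_i)$. By the chain rule,
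\[
I(\bm Z;\bm y\mid\bm T,M)\le\sum_iI(Z_i;\,y_i,T_i,U_i)=\sum_iI(Z_i;y_i\mid T_i,U_i)=\sum_i\E\, G(\mu_i).
\]
Given $(\bm T,\bm Z,\bm y)$, the variables $-\epsilon_i$ are independent. The law of $-\epsilon_i$ is then $P$ conditioned on the half-line determined by $T_i+\delta Z_i$ and $y_i$. If $M$ is also given, its law is $\mu_i$ conditioned on the same half-line. Hence
\[
\sum_i\E\, D(\mu_i)=\sum_iI(\epsilon_i;M\mid\bm T,\bm Z,\bm y)\le I(\be;M\mid\bm T,\bm Z,\bm y)\le I(\be,\bm T,\bm Z;M)\le\log d .
\]
Let $\mu=gP$ be $\mu_i$ for a uniformly random index $i$. Then $\E\mu=P$ and $\E D(\mu)\le n^{-1}\log d$, and it remains to bound $\E G(\mu)$.

Fix $\gamma$ and $L$ as in Lemma \ref{lem_smooth}. Write $\mu=\nu_1+\nu_2$ with $\nu_2=(g-L)_+P$, and put $\alpha=1\wedge\frac{\log d}{n\log(1/\delta)}$. For small $\delta$,
\[
\E\rho^2(\mu)\le C\alpha\log(1/\delta),\qquad\E\nu_2(\R)\le\frac{\alpha}{1-2\gamma}.
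\]
These bounds are trivial if $\alpha=1$, and they follow from Lemma \ref{lem_cost} otherwise. The measure $\E\nu_2$ is at most $P$, and $q(u)$ decreases in $|u|$. So $\E\int q\,d\nu_2\le Q(\alpha/(1-2\gamma))$, which is at most $Q(\alpha)/(1-2\gamma)$ by concavity. Subadditivity, Lemma \ref{lem_smooth} and \eqref{eq_point} now give
\[
\E\, G(\mu)\le(1+2\gamma)\frac{\lambda_R}2\delta^2+\frac{\kappa\delta Q(\alpha)}{1-2\gamma}+C\alpha\,\delta^{1+\gamma/3}\log(1/\delta).
\]
By \eqref{eq_Q}, the last term is $o(1)\,\delta Q(\alpha)$. Since $\gamma$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
Let $\delta=(1-\eta)\delta_*$, and let $S$ be a uniformly random $k$-subset of $\{2,\dots,p\}$. Let $\bb_0$ equal $\sqrt{R^2-\delta^2}$ in coordinate 1, $\delta/\sqrt k$ on $S$, and zero elsewhere. Then $\bb_0\in\Theta(b)$ for large $n$. Put $T_i=\beta_{0,1}X_{i1}$ and $Z_i=k^{-1/2}\sum_{j\in S}X_{ij}$. Since $S$ is independent of $(\bm X,M)$,
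\[
I(S;\bm X,\bm y,M)=H(\bm y\mid\bm X,M)-H(\bm y\mid\bm X,S,M)\le H(\bm y\mid\bm T,M)-H(\bm y\mid\bm T,\bm Z,M).
\]
By Lemma \ref{lem_info} and the monotonicity of $\Psi(\delta)/\delta$, the right side is at most $(1-\eta+o(1))k\Lambda$. For a set $\mathcal C$ of at most $B$ models, Fano's inequality gives
\[
\Prob(\tau_0\in\mathcal C)\,\log\binom{p-1}{k}\le I(S;\bm X,\bm y,M)+\log(2B).
\]
Finally $\log\binom{p-1}k\ge k\Lambda\to\infty$ and $\log B=o(k\Lambda)$. A selector is the case $B=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_upper}}\label{sec_proof_upper}

We use Bernstein's inequality in the following form \citep[Theorem 2.10]{blm2013}. Suppose that independent variables $Y_i$ satisfy $\sum_i\E|Y_i|^l\le\frac12l!\,vB^{l-2}$ for all integers $l\ge2$. Then $|\sum_i(Y_i-\E Y_i)|\le\sqrt{2vt}+Bt$ with probability at least $1-2e^{-t}$. We also use Stein's identity: if $\epsilon$ has a bounded symmetric density $\pi$ and is independent of $X\sim N(0,I_p)$, then
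\begin{equation}\label{eq_stein}
\E\big[X\,\1\{X^\top\bb+\epsilon>0\}\big]=\E\{\pi(\|\bb\|Z)\}\,\bb .
\end{equation}

\begin{Lemma}\label{lem_plain}
Under Assumption \ref{ass}, if $b\ge(1+\eta)(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt{\lambda_Rn}$ for a fixed $\eta>0$, then $\mathcal R(b,1)\to0$.
\end{Lemma}

\begin{proof}
Put $\lambda_0=\lambda(\|\bb_0\|)\ge\lambda_R$. Set aside $n'$ observations, where $s\log p\ll n'\ll n$, and let $\bar{\bm v}$ be the average of $X_iy_i$ over them. By \eqref{eq_stein} and Bernstein's inequality, $\|\bar{\bm v}-\lambda_0\bb_0\|_\infty\le C\sqrt{\log p/n'}$ with high probability. Let $\hat\bb$ minimize $\|\bar{\bm v}-\lambda(\|\bb\|)\bb\|_\infty$ over $\Theta(b)$. On this event
\[
\big\|\lambda(\|\hat\bb\|)\hat\bb-\lambda_0\bb_0\big\|\le C\sqrt{s\log p/n'}\to0 .
\]
The map $t\mapsto t\lambda(t)=\E ZF(tZ)$ is continuous and strictly increasing. Hence $\|\hat\bb\|-\|\bb_0\|\to0$, and then $\|\hat\bb-\bb_0\|\to0$.

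Condition on $\hat\bb$, and use the other observations to form
\[
\hat{\bm v}=\lambda(\|\hat\bb\|)\hat\bb+\frac1{n-n'}\sum_iX_i\{y_i-F(X_i^\top\hat\bb)\}.
\]
Its mean is $\lambda_0\bb_0$ by \eqref{eq_stein}. The $j$th coordinate of a summand is bounded by $|X_{ij}|$ and has second moment $\E X_{ij}^2f(X_i^\top\bb_0)+o(1)$. This is at most $\lambda_0+o(1)$. To see this, split $X_{ij}$ into a multiple of $X_i^\top\bb_0$ and an independent part, and use that $Z^2$ and $f(tZ)$ are negatively correlated. Bernstein's inequality then gives, for $x=O(\sqrt{\log p})$,
\[
\Prob\big(\sqrt{n/\lambda_0}\,|\hat v_j-\lambda_0\beta_{0,j}|>x\big)\le2e^{-(1-o(1))x^2/2}.
\]
Select $j$ if $|\hat v_j|>(1+\eta/2)\{2\lambda(\|\hat\bb\|)\log p/n\}^{1/2}$. A false inclusion needs a deviation with $x=(1+\eta/3)\sqrt{2\log p}$. A false exclusion needs one with $x=(1+\eta)\sqrt{2\log s}+(\eta/3)\sqrt{2\log p}$. Union bounds over $p$ and $s$ coordinates finish the proof.
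\end{proof}

\paragraph{Reduction and choice of parameters.}
It suffices to prove Theorem \ref{thm_upper} along subsequences on which $\alpha_*$ converges to some $\alpha_0\in[0,1]$, the ratio $\alpha_*/\delta_*$ converges in $[0,\infty]$, and $s$ is constant or tends to infinity.

Suppose that $\alpha_*/\delta_*\to0$. Then we are in regime (1) of Corollary \ref{cor_regimes}, so $b_*\sim\{2\Lambda/(\lambda_Rn)\}^{1/2}$ and the condition on $d$ in the theorem fails. Lemma \ref{lem_plain} gives the first claim when $\log s=o(\log p)$. It also gives the second claim, because $\Lambda\ge c_0\log p$.

From now on suppose that $\alpha_*\gtrsim\delta_*$. We show that $\mathcal R(b,d)\to0$ for $b=(1+\eta)b_*$ and any fixed $\eta\in(0,1]$. This gives both claims, since $\Theta(b)$ shrinks as $b$ grows. Now $\delta=(1+\eta)\delta_*$, and \eqref{eq_Q} and \eqref{eq_star} give $n\alpha_*\delta\asymp s\Lambda$. Let $\gamma=\eta/30$. Choose a constant $\alpha_1\in(0,1)$ and an integer $n_1$ as follows.
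\begin{itemize}
\item If $\alpha_0>0$, take $\alpha_1=(1-\gamma)\alpha_0$ and $n_1=n$.
\item If $\alpha_0=0$, take $\alpha_1$ so small that $Q(\alpha_1)\ge(1-\gamma)q(0)\alpha_1$, and take $n_1=\lfloor(1-\gamma)n\alpha_*/\alpha_1\rfloor=o(n)$.
\end{itemize}
Put $a=a(\alpha_1)$, $n_0=n-n_1$, $m=\lfloor(1-3\gamma)n\alpha_*\rfloor$ and $m'=\lfloor\gamma n\alpha_*\rfloor$. In both cases $n_1\alpha_1\sim(1-\gamma)n\alpha_*\to\infty$ and $n_1\delta^2=o(s\Lambda)$. Also $\psi(R)=Q(\alpha_1)/\alpha_1\ge(1-\gamma)Q(\alpha_*)/\alpha_*$ for large $n$. So \eqref{eq_star} gives, for large $n$,
\begin{equation}\label{eq_budget}
\tfrac12n_0\lambda_R\delta^2+\kappa m\psi(R)\delta\ge(1+\eta/2)k\Lambda,\qquad m\delta\asymp m'\delta\asymp s\Lambda,\qquad n_0\delta^2\lesssim s\Lambda .
\end{equation}
Below, constants may depend on $r,R,c_0,\eta$ and the subsequence. They do not depend on $\theta$ or $\zeta$.

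\paragraph{The pointer.}
Let $m_1$ be the number of $i\le n_1$ with $|\epsilon_i|\le a$. Then $m_1=(1-\gamma+o_P(1))n\alpha_*$, so $m_1\ge m+m'$ with high probability. Given $\be$, one draw matches all $n_1$ cells with probability
\[
\Big(\frac{\alpha_1}{\lceil\delta^{-1}\log(1/\delta)\rceil}\Big)^{m_1}(1-\alpha_1)^{n_1-m_1}
=\exp\big\{-(1-\gamma+o_P(1))\,n\alpha_*\log(1/\delta_*)\big\}.
\]
Since $\log d\ge n\alpha_*\log(1/\delta_*)\to\infty$, one of the $d$ draws matches with high probability. At a cost of $o(1)$ in probability, we may therefore take $\be^*$ to be the first match in an infinite sequence of draws. This also covers $d=\infty$.

Given $\be$, the $\epsilon_i^*$ with $i\le n_1$ are then independent, each with law $P$ conditioned on the cell of $\epsilon_i$. Condition on the set of guided indices. The observations remain independent, and the plain ones keep their original law. The guided ones are identically distributed, with $(\epsilon_i,\epsilon_i^*)$ independent of $X_i$. For them, both $\epsilon_i$ and $\epsilon_i^*$ have density $f_a$, and $|\epsilon_i-\epsilon_i^*|\le\omega$, where $\omega=o(\delta)$ is the largest length of a cell in $[-a,a]$.

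\begin{Lemma}\label{lem_mismatch}
For a guided observation and $\|\bb\|\le R$,
\begin{align*}
\Prob\big(y_i\ne y_i^*(\bb)\mid X_i\big)&\le C\big\{|X_i^\top(\bb-\bb_0)|+\omega\big\},\\
\Prob\big(y_i\ne y_i^*(\bb)\big)&\ge c\|\bb-\bb_0\|-C\omega .
\end{align*}
\end{Lemma}

\begin{proof}
A mismatch forces $|X_i^\top\bb_0+\epsilon_i|\le|X_i^\top(\bb-\bb_0)|+\omega$, and $f_a$ is bounded. This gives the first bound.

Replacing $\epsilon_i^*$ by $\epsilon_i$ changes the mismatch probability by at most $C\omega$. After this change, the probability given $X_i$ is the integral of $f_a$ between $X_i^\top\bb$ and $X_i^\top\bb_0$. Consider the event that the projection of $X_i$ on a plane containing $\bb$ and $\bb_0$ has norm at most $a/R$. On this event the integral is at least $f(a)|X_i^\top(\bb-\bb_0)|$. By rotation invariance, the expectation of this quantity over the event is $c\|\bb-\bb_0\|$.
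\end{proof}

\begin{Lemma}\label{lem_stage}
There are constants $C_1,C_2,w_0$ with the following property. For each fixed $\theta\in(0,1)$ there is a fixed $\zeta\in(0,\theta]$ such that, with high probability, the vector $\hat\bb$ in Algorithm \ref{alg} exists and satisfies $\|\hat\bb-\bb_0\|\le C_2\theta\delta$.
\end{Lemma}

\begin{proof}
For $1\le l\le s$, the number of supports with at most $l$ elements outside $\tau_0$ is at most $2^s(ep/l)^l\le e^{l\Lambda+2s}$. The last bound also holds for $l=0$. A volume comparison on each support gives
\begin{equation}\label{eq_count}
\#\big\{\bb\in\mathcal N:|\supp(\bb)\setminus\tau_0|\le l,\ \|\bb-\bb_0\|\le t\delta\big\}\le e^{l\Lambda+2s}(1+2t/\zeta)^s .
\end{equation}
Fix $\bb^\circ\in\mathcal N$ with support $\tau_0$ and $\|\bb^\circ-\bb_0\|\le\zeta\delta$.

\emph{Step 1: the test (T1).} By Lemma \ref{lem_mismatch}, the mismatch probability of $\bb^\circ$ is at most $C_1\zeta\delta/2$ for a suitable $C_1$ and large $n$. Since $m\delta\to\infty$, the vector $\bb^\circ$ passes (T1) with high probability.

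Next let $u\in\{\theta,1\}$, $t\ge C_2u$ and $t\delta<\|\bb-\bb_0\|\le2t\delta$. If $C_2$ is large, then for large $n$ the mismatch probability of $\bb$ is at least $ct\delta\ge2C_1\zeta\delta$. By the Chernoff bound and \eqref{eq_budget}, $\bb$ passes (T1) with probability at most $e^{-ctm\delta/8}\le e^{-c'ts\Lambda}$. By \eqref{eq_count}, the number of such $\bb\in\mathcal N$ with $|\supp(\bb)\setminus\tau_0|\le us$ is at most
\[
\exp(us\Lambda+2s+4st/\zeta)\le e^{c'ts\Lambda/2},
\]
provided that $C_2\ge4/c'$ and $n$ is large. Now sum over $t=2^jC_2u$, $j\ge0$. With high probability, for both values of $u$ and all $\bb\in\mathcal N$,
\begin{equation}\label{eq_local}
\bb\text{ passes (T1) and }|\supp(\bb)\setminus\tau_0|\le us\quad\Longrightarrow\quad\|\bb-\bb_0\|\le C_2u\delta .
\end{equation}

\emph{Step 2: vectors with many false coordinates fail (T2).} Let $\bb\in\mathcal N$ satisfy $\|\bb-\bb_0\|\le C_2\delta$, and suppose that $S=\supp(\bb)\setminus\tau_0$ has $l\ge\theta s$ elements. Then $\|\bb_S\|\le C_2\delta$, so (T2) examines $S$. The $Z_i$ are standard normal and independent of all the $T_i$, $y_i$ and $\epsilon_i^*$. Hence $\E e^{W(\bb,S)}=1$, and $\bb$ passes (T2) with probability at most $e^{-(1+\eta/4)l\Lambda}$. By \eqref{eq_count}, the probability that some such $\bb$ passes is at most
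\[
s\,e^{2s}(1+2C_2/\zeta)^s\,e^{-\eta\theta s\Lambda/4}\to0 .
\]
Apply \eqref{eq_local} with $u=1$, then this bound, and then \eqref{eq_local} with $u=\theta$. With high probability, every vector that passes both tests is within $C_2\theta\delta$ of $\bb_0$.

\emph{Step 3: $\bb^\circ$ passes (T2).} Fix $S\subset\tau_0$ with $|S|\ge\theta s$ and $\Delta=\|\bb^\circ_S\|\le C_2\delta$. Since $\|\bb^\circ\|\ge r$, for large $n$ we have $S\ne\tau_0$, and the standard deviation $t$ of $T_i$ lies in $[r/2,R]$. Thus $|S|\le k$, and $\Delta\ge b\sqrt{|S|}$ gives
\begin{equation}\label{eq_Delta}
\Delta^2\ge\delta^2|S|/k,\qquad\Delta\ge\delta|S|/k .
\end{equation}

Consider a plain observation, and put $\lambda_0=\lambda(\|\bb_0\|)\ge\lambda_R$. By \eqref{eq_stein},
\[
\E Z_iy_i=\lambda_0\langle\bb^\circ_S,\bb_{0,S}\rangle/\Delta\ge\lambda_0(\Delta-\zeta\delta).
\]
Also $\E Z_iF(T_i)=0$ and $\E\{y_i-F(T_i)\}^2=\lambda_0+O(\delta^2)$. Hence $\E W_i\ge\lambda_R\Delta^2/2-C\zeta\delta^2$ for large $n$. Moreover $|W_i|\le C\delta(1+|Z_i|)$.

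For a guided observation, let $\tilde W_i$ be $W_i$ computed with $y_i^*(\bb^\circ)$ in place of $y_i$. Then $0\le\tilde W_i\le\log(1/w_0)$. Given $T_i+\epsilon_i^*=\Delta x$, we have $y_i^*(\bb^\circ)=1$ with probability $\Phi(x)$. So the conditional mean of $\tilde W_i$ is
\[
h_0(x)=\chi(\Phi(x))+\chi(\Phi(-x)),\qquad\chi(v)=-v\log\{w_0+(1-w_0)v\}.
\]
As $w_0\downarrow0$, the function $h_0$ increases to $h\circ\Phi$. Fix $w_0$ so that $\kappa_0=\int h_0$ satisfies $\kappa_0(1+\eta/2)\ge\kappa(1+\eta/3)$. The density of $T_i+\epsilon_i^*$ is $C$-Lipschitz, and its value at zero is $\psi(t)\ge\psi(R)$. Therefore
\[
\kappa_0\psi(R)\Delta-C\delta^2\le\E\tilde W_i\le C\delta,\qquad\E\tilde W_i^2\le C\delta .
\]
When $\bb^\circ$ passes (T1), the sums of $W_i$ and of $\tilde W_i$ over the $m$ guided observations differ by at most $2C_1\zeta m\delta\log(1/w_0)\le C\zeta s\Lambda$.

By \eqref{eq_budget}, Bernstein's inequality applies to the sum of the plain $W_i$ and the guided $\tilde W_i$ with $v=Cs\Lambda$ and $B=C$. This sum is within $\zeta s\Lambda$ of its mean, except with probability $2e^{-c\zeta^2s\Lambda}$. There are at most $2^s$ sets $S$, and $\Lambda\to\infty$. So with high probability, for all of them,
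\[
W(\bb^\circ,S)\ge\tfrac12n_0\lambda_R\Delta^2+\kappa_0m\psi(R)\Delta-C\zeta s\Lambda\ge(1+\eta/3)|S|\Lambda-C\zeta s\Lambda .
\]
The second inequality uses \eqref{eq_Delta} and \eqref{eq_budget}. Choose $\zeta\le\theta$ with $C\zeta\le\eta\theta/12$. Then $\bb^\circ$ passes (T2), so $\hat\bb$ exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
If $s$ is constant, choose $\theta$ with $C_2\theta\sqrt k<1$. Lemma \ref{lem_stage} gives $\|\hat\bb-\bb_0\|<b$ with high probability. Two vectors of $\Theta(b)$ at distance less than $b$ have the same support.

Now let $s\to\infty$, and condition on a value of $\hat\bb$ with $\|\hat\bb-\bb_0\|\le C_2\theta\delta$. The next $m'$ guided observations are independent of $\hat\bb$. Both $\epsilon_i$ and $\epsilon_i^*$ have density $f_a$, so \eqref{eq_stein} shows that $\hat{\bm v}$ has mean exactly $\psi(\|\bb_0\|)\bb_0$. By Lemma \ref{lem_mismatch} and the Cauchy--Schwarz inequality, for large $n$ and all $l\ge2$,
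\[
\E\big|X_{ij}\{y_i-y_i^*(\hat\bb)\}\big|^l\le C\theta\delta\,(\E Z^{2l})^{1/2}\le C\theta\delta\,l! .
\]
By \eqref{eq_budget}, $m'\asymp s\log p/\delta$. Bernstein's inequality and a union bound over $j\in[p]$ give, with high probability,
\[
\big\|\hat{\bm v}-\psi(\|\bb_0\|)\bb_0\big\|_\infty\le C\bigg(\sqrt{\frac{\theta\delta\log p}{m'}}+\frac{\log p}{m'}\bigg)\le Cb\big(\sqrt\theta+s^{-1/2}\big).
\]
The constant does not depend on $\theta$. For a small fixed $\theta$ and large $n$, the right side is less than $\psi(R)b/2$. Since $\psi(\|\bb_0\|)\ge\psi(R)$, thresholding at $\psi(R)b/2$ returns $\tau_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_erm}}

We use Gordon's comparison inequality in the form given by \citet[Theorem 3(i)]{toh2015}. Let the matrix $\bm G$ and the vectors $\bm g,\bm g'$ have independent standard normal entries. Let $\bm z$ and $\bm x$ range over compact sets, and let $\phi(\bm z,\bm x)$ be continuous. Then for every $t\in\R$,
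\[
\Prob\Big(\min_{\bm z}\max_{\bm x}\{\bm z^\top\bm G\bm x+\phi\}<t\Big)\le2\,\Prob\Big(\min_{\bm z}\max_{\bm x}\big\{\|\bm z\|\,\bm g^\top\bm x+\|\bm x\|\,\bm z^\top\bm g'+\phi\big\}\le t\Big).
\]

\begin{proof}[Proof of Theorem \ref{thm_erm}]
Put $b=|\beta_{0,j}|$, and let $\bb'$ be $\bb_0$ with coordinate $j$ set to zero. Let $\mathcal H$ be the space of vectors supported on $\tau_0\setminus\{j\}$ and orthogonal to $\bb'$. It has dimension $s-2$. Define
\[
u_i=(2y_i-1)(X_i^\top\bb'+\epsilon_i)\ge|X_i^\top\bb_0+\epsilon_i|-b|X_{ij}| .
\]
Let the $i$th row of $\bm G$ be the projection of $(2y_i-1)X_i$ on $\mathcal H$, written in an orthonormal basis. The projection of $X_i$ is independent of $(y_i,u_i)$. So $\bm G$ is a standard Gaussian matrix independent of $\bm u$.

It suffices to find $\bm x\in\mathcal H$ such that all entries of $\bm u+\bm G\bm x$ are positive. Indeed, $\bb'+\bm x$ with $\sigma=1$ then reproduces every response. By the minimax theorem on the simplex and the ball of radius $b$, such an $\bm x$ exists if
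\[
\Xi=\min_{\bm z\ge0,\ \|\bm z\|=1}\ \max_{\|\bm x\|=b}\ \bm z^\top(\bm G\bm x+\bm u)>0 .
\]
Gordon's inequality, applied conditionally on $\bm u$, gives
\[
\Prob\big(\Xi<b\sqrt s/2\big)\le2\,\Prob\big(b\|\bm g\|-\|(\bm u+b\bm g')_-\|\le b\sqrt s/2\big),
\]
where $\bm g\in\R^{s-2}$, $\bm g'\in\R^n$, and $(\cdot)_-$ is the entrywise negative part. Integrating over $\epsilon_i$ first and using $f\le1/4$,
\[
\E(u_i+bg_i')_-^2\le\E\big(b|X_{ij}|+b|g_i'|-|X_i^\top\bb_0+\epsilon_i|\big)_+^2\le Cb^3 .
\]
Hence $\|(\bm u+b\bm g')_-\|^2=O_P(nb^3)=o_P(sb^2)$, while $\|\bm g\|/\sqrt s\to1$ in probability. So $\Prob(\Xi>0)\to1$.
\end{proof}

\end{document}
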